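# On the Order in Which Adaptively Iterative Thresholding Recruits the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively iterative thresholding (AIT) algorithms seek a $k^*$-sparse solution $x^*\in\mathbf R^N$ of $M<N$ equations $y=Ax$ by keeping at most $k\ge k^*$ components at each iteration. Zeng, Lin and Xu proved that they find the support when the coherence $\mu$ of $A$ is small, and asserted that the support is recruited in descending order of magnitude. We show that the assertion is false and study how much of it can be kept.

In the worst case, a coefficient has a deadline for entering but no place in a queue. For $k\ge\max\{2k^*,12\}$ and $k\mu\le1/3$, every signal admits any entry times that satisfy one inequality per coefficient. These inequalities are necessary, up to absolute constants in an exponential bound and a factor equal to the last entry time. If the largest coefficient is sufficiently dominant, the other true indices can even enter and leave according to any finite schedule that leaves one of the $k$ places free. In both results one matrix works for all thresholding functions.

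For Gaussian matrices without column normalization, an approximate order survives. If $k^*=N^{a+o(1)}$, $k=N^{b+o(1)}$ and $a+b<1$, then with high probability the first $o(\ln N)$ iterations respect the order up to the magnitude ratio $(\sqrt{1-b}+\sqrt a)/(\sqrt{1-b}-\sqrt a)+o(1)$. This ratio is optimal when $M\gg k^*\ln N$.

## 1. Introduction

Many tasks in signal processing and statistics reduce to recovering a sparse vector $x^*\in\mathbf R^N$ from
$$y=Ax^*,\qquad A\in\mathbf R^{M\times N},\quad M<N. \tag{1.1}$$
Iterative thresholding does this by alternating a gradient step with a componentwise thresholding step. In its adaptive form, the threshold is reset at every iteration so that at most $k$ components survive. This strategy has been used with the hard [2], soft [3] and half [4] thresholding functions.

Maleki [3] analyzed the hard and soft algorithms in terms of the coherence $\mu$ of $A$. Zeng, Lin and Xu [1] treated a whole class of thresholding functions, indexed by a parameter $c\in[0,1]$, and allowed $k$ to exceed the true sparsity $k^*$. Under the condition $k^*\le k<1/((3+c)\mu)$, they bounded the number of iterations needed to find the support and proved linear convergence afterwards. Wang et al. [5] later obtained global linear convergence for $k=k^*$ under weaker conditions.

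Remark 1 and the conclusion of [1] make a further claim: a larger coefficient is identified no later than a smaller one. The authors propose this property for feature screening, where it would allow variables to be ranked by their times of entry. Their proof, however, only orders the *upper bounds* on these times. To our knowledge, the order of the times themselves has not been determined.

In this paper, we obtain three results on this question.

1. Under a coherence condition, the possible entry times essentially form a box: each coefficient has its own deadline, and the times can be prescribed separately. This is proved for $k\ge12$ and $k\mu\le1/3$, when at most $k/2$ coefficients are too small to be guaranteed a place at the first iteration. It follows that all coefficients but the largest can be recruited in *ascending* order, never to leave again.
2. For every $k\ge k^*$ and arbitrarily small coherence, any finite history of entries and exits occurs, provided that it keeps the largest coefficient and leaves one of the $k$ places free. This construction needs a very large dynamic range.
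3. For unnormalized Gaussian matrices and $o(\ln N)$ iterations, we find the exact ratio beyond which two coefficients enter in the right order. It is sharp when $M\gg k^*\ln N$, and it becomes infinite when $kk^*$ reaches $N^{1-o(1)}$.

The convergence theorem of [1] is not affected. In fact, the first result shows that its logarithmic dependence on the dynamic range is unavoidable for every thresholding function.

Section 2 recalls the algorithms. Section 3 states the results, and Section 4 proves them. Section 5 compares them with earlier work, and Section 6 concludes.

## 2. Adaptively Iterative Thresholding Algorithms

### 2.1. Notion and Notation

We write $|z|_{[j]}$ for the $j$-th largest magnitude among the components of $z$, and $z_S$ for the restriction of $z$ to an index set $S$. The identity matrix is $\mathrm{Id}$. The orthogonal projections onto a subspace $V$ and onto its complement are $\Pi_V$ and $\Pi_V^\perp$.

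A matrix $A$ is called *$\mu$-incoherent* if it has more columns than rows, its columns $A_j$ have unit norm, and $|\langle A_i,A_j\rangle|\le\mu$ for $i\ne j$.

Throughout, $2\le k^*\le k<N$. The support of $x^*$ is $I^*=\{1,\dots,k^*\}$, with $|x_1^*|\ge\dots\ge|x^*_{k^*}|>0$. We put
$$X=\|x^*\|_1,\qquad Dr=|x_1^*|/|x^*_{k^*}|.$$

### 2.2. AIT Algorithms

Starting from $x^{(0)}=0$, an AIT algorithm computes, for $t\ge1$,
$$z^{(t)}=x^{(t-1)}+A^T(y-Ax^{(t-1)}),\qquad \tau^{(t)}=|z^{(t)}|_{[k+1]}, \tag{2.1}$$
$$x_j^{(t)}=\begin{cases}f_{\tau^{(t)}}(z_j^{(t)}),&|z_j^{(t)}|>\tau^{(t)},\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$
As in [1], $f_\tau$ is odd and monotone, and $u-c\tau\le f_\tau(u)\le u$ for $u\ge\tau$, with $0\le c\le1$. The hard, half, soft and SCAD functions belong to this class. In probabilistic statements, $f_\tau(u)$ is assumed Borel measurable in $(\tau,u)$.

Let $I^{(t)}$ be the support of $x^{(t)}$. Besides oddness, we use only the following consequences of these assumptions, valid for every $j$:
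$$I^{(t)}=\{j:|z_j^{(t)}|>\tau^{(t)}\},\qquad |x_j^{(t)}-z_j^{(t)}|\le\tau^{(t)},\qquad |x_j^{(t)}|\le|z_j^{(t)}|. \tag{2.3}$$
With $W=\mathrm{Id}-A^TA$ and $d^{(t)}=x^{(t)}-x^*$, the gradient step reads
$$z^{(t+1)}=x^*+Wd^{(t)}. \tag{2.4}$$

The *entry time* of an index $j$ is
$$t_j=\min\{t\ge1:j\in I^{(t)}\},$$
with $t_j=\infty$ if $j$ never enters. Descending order means that $|x_i^*|>|x_j^*|$ implies $t_i\le t_j$ for $i,j\in I^*$.

## 3. Recruitment Analysis of AIT Algorithms

We begin with what coherence does guarantee. The following bound comes from the contraction argument of [5], written for $k\ge k^*$.

**Proposition 1.** *Suppose that all entries of $W$ have magnitude at most $\mu$. Then $\|z^{(t)}-x^*\|_\infty\le\mu X(3k\mu)^{t-1}$, and $i\in I^{(t)}$ whenever $|x_i^*|>2\mu X(3k\mu)^{t-1}$. In particular, if $2\le t_i<\infty$, then*
$$|x_i^*|\le\frac{2X}{3k}\,(3k\mu)^{t_i-1}. \tag{3.1}$$

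Call $i\in I^*$ *large* if $|x_i^*|>2\mu X$, and *small* otherwise. When $k\mu\le1/3$, large indices belong to every $I^{(t)}$, and the index $1$ is large. For a small index and $k\mu<1/3$, inequality (3.1) is a deadline. Our first theorem is a converse.

**Theorem 1.** *Suppose that $k\ge12$, $0<k\mu\le1/3$, and $x^*$ has at most $k/2$ small indices (which is automatic if $k\ge2k^*$). Let $n_1,\dots,n_{k^*}$ be positive integers with maximum $T$, such that*
$$|x_i^*|\le\frac{X}{400kT}\left(\frac{k\mu}{36}\right)^{n_i-1}\qquad\text{whenever } n_i\ge2. \tag{3.2}$$
*Then there is a $\mu$-incoherent matrix $A$ such that, for every thresholding function, every $i\in I^*$ and every $t\ge1$,*
$$i\in I^{(t)}\iff t\ge n_i. \tag{3.3}$$

Conditions (3.1) and (3.2) differ only in their absolute constants and in the factor $T$. In (3.3) no true index ever leaves. Thus the descending order fails whether "identified" means the first entry or the final entry.

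Theorem 1 also limits the possible improvement of the iteration bound in [1]. Fix $k\ge12$, $k^*$ and $\mu$, take $x^*=(1,\dots,1,1/Dr,0,\dots,0)^T$, and let $Dr\to\infty$. The last true index can be kept out for
$$(1-o(1))\,\frac{\ln Dr}{\ln\big(36/(k\mu)\big)}$$
iterations. The upper bound in [1] is $\ln Dr/\ln\big(1/((1+c)k\mu)\big)+O(1)$. Hence only the constant inside the logarithm of its leading term can be improved.

The next corollary gives the size of the gap needed to reverse the order completely.

**Corollary 1.** *Let $k\ge\max\{2k^*,12\}$ and $0<k\mu\le1/3$.*

*(i) If $|x_2^*|\le\frac{X}{400k}(k\mu/72)^{k^*-1}$, then for every ordering of $2,\dots,k^*$ there is a $\mu$-incoherent matrix for which these indices enter in that order, at times $2,\dots,k^*$, and never leave.*

*(ii) If $|x_2^*|>\frac{2X}{3k}(3k\mu)^{k^*-1}$, then no $\mu$-incoherent matrix gives $t_1<t_{k^*}<t_{k^*-1}<\dots<t_2$.*

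Part (i) is Theorem 1 with $T=k^*\le2^{k^*-1}$. Part (ii) holds because Proposition 1 gives $t_2\le k^*-1$. Note that (i) puts no restriction on the ratios among $x_2^*,\dots,x_{k^*}^*$.

A single inversion needs much less.

**Proposition 2.** *Let $0<k\mu\le1/3$, and let $i,j\in I^*$ satisfy*
$$|x_j^*|<|x_i^*|<\frac{2\mu X}{1+4\mu}.$$
*Then there is a $\mu$-incoherent matrix for which $t_j=1<t_i$, for every thresholding function.*

Up to the factor $1+4\mu$, Propositions 1 and 2 decide for each signal whether coherence guarantees the descending order. It does so only in the trivial case where every coefficient exceeding the smallest is certain to be found at the first iteration. For example, [1] considers $k=k^*=9$, $\mu=1/40$ and $Dr=10$. With seven coefficients equal to $10$, one equal to $3$ and one equal to $1$, the last can enter before the coefficient $3$.

We next allow indices to leave as well as enter, for any $k\ge k^*$.

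**Theorem 2.** *Let $\mu>0$. Let $S_1,\dots,S_T$ be subsets of $I^*$ that contain the index $1$ and satisfy $|S_t|<k$ for $t<T$. Then there are a $\mu$-incoherent matrix $A$ and a number $\varepsilon>0$ such that*
$$I^{(t)}\cap I^*=S_t,\qquad t=1,\dots,T,$$
*for every thresholding function and every $x^*$ with support $I^*$ and $|x_2^*|\le\varepsilon|x_1^*|$.*

If $k>k^*$, the cardinality condition is automatic. For $k\mu\le1/3$ we then have a complete description: a finite sequence of subsets of $I^*$ occurs as $(I^{(t)}\cap I^*)_{t\le T}$ for some signal and some $\mu$-incoherent matrix if and only if each subset contains $1$. If $k=k^*$, the same description holds up to the first time at which $I^{(t)}=I^*$. Our $\varepsilon$ is doubly exponentially small in $T$, so Theorem 2 is a qualitative statement.

These matrices are designed to defeat the algorithm. For a random matrix, part of the order can be saved. Let $A$ have independent $\mathcal N(0,1/M)$ entries, and apply (2.1)–(2.2) without normalizing the columns, as in the experiments of [5]. Let $N\to\infty$ with
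$$k^*=N^{a+o(1)},\qquad k=N^{b+o(1)},\qquad 0\le a\le b<1.$$
The signal and the thresholding function are deterministic and may depend on $N$. Define
$$R^*=\frac{\sqrt{1-b}+\sqrt a}{\sqrt{1-b}-\sqrt a}\quad\text{if }a+b<1,\qquad R^*=\infty\quad\text{otherwise}.$$
A pair $i,j\in I^*$ is an *$R$-inversion* if $|x_i^*|\ge R|x_j^*|$ and $t_j<t_i$.

**Theorem 3.** *In this Gaussian setting, fix $R>1$.*

*(i) Suppose that $R>R^*$ and $T=o(\ln N)$. For every signal, with probability tending to one there is no $R$-inversion with $t_j\le T$. If moreover $M\ge k^2N^{\kappa}$ for a fixed $\kappa>0$ and $\ln Dr=o(\ln^2N)$, then with probability tending to one there is no $R$-inversion at all.*

*(ii) Suppose that $R<R^*$ and $M/(k^*\ln N)\to\infty$. There are signals with $Dr\le\sqrt M$ for which, with probability tending to one, there is an $R$-inversion with $t_j=1$.*

Thus, under the conditions of (i), the claim of [1] is asymptotically correct when $k^*=N^{o(1)}$, since then $R^*=1$. It fails for polynomial sparsity. For $k=k^*=N^{1/5}$, for instance, the critical ratio is exactly $3$. Overestimating the sparsity level by a power of $N$ increases the ratio further, and no finite ratio suffices once $a+b\ge1$.

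**Remark 1.** A reliable ranking can be read from the values of $z^{(t)}$ instead. If $A$ is $\mu$-incoherent and $k\mu<1/3$, then $\|A^Ty\|_\infty\ge\frac23|x_1^*|\ge\frac{2X}{3k}$. By Proposition 1, the observable inequality
$$|z_i^{(t)}|-|z_j^{(t)}|>(3k\mu)^t\|A^Ty\|_\infty$$
therefore certifies that $|x_i^*|>|x_j^*|$.

## 4. Proofs of the Main Results

We need three lemmas. The first allows us to construct $W$ instead of $A$.

**Lemma 1.** *Let $W_0$ be a symmetric $n\times n$ matrix, $n\ge k^*$, with zero diagonal, entries of magnitude at most $\mu$, and absolute row sums at most $1$. Then there is a $\mu$-incoherent matrix $A$ for which (2.4) holds with $W_0$ on the first $n$ coordinates, while all other coordinates of $z^{(t)}$ and $x^{(t)}$ vanish for every $t$.*

**Proof.** The matrix $\mathrm{Id}-W_0$ is diagonally dominant, hence positive semidefinite. Choose an integer $l\ge\max\{k,1/\mu\}$. Let the columns of $B\in\mathbf R^{l\times(l+1)}$ be the unit vertices of a regular simplex, whose mutual inner products are $-1/l$. Then
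$$A=\mathrm{diag}\big((\mathrm{Id}-W_0)^{1/2},B\big)$$
is $\mu$-incoherent. Its matrix $W$ is block diagonal with first block $W_0$. Since $x^*$ and $x^{(0)}$ vanish on the second block, so do all iterates. ∎

We write $W$ for $W_0$ when using this lemma. Since $f_\tau$ is odd, changing the signs of both $A_j$ and $x_j^*$ changes only the signs of $z_j^{(t)}$ and $x_j^{(t)}$. We may therefore choose the signs of a given signal freely when constructing a matrix for it.

The second lemma describes the coordinates that have not yet entered in the Gaussian model. It uses the conditioning technique of Bolthausen [7] and of Bayati and Montanari [8].

**Lemma 2.** *Let $A$ have independent $\mathcal N(0,1/M)$ entries, and fix $T$. On an enlarged probability space there is an $N\times T$ matrix with independent $\mathcal N(0,1)$ entries, whose rows $\Xi_j$ have the following property. For each $t\le T$ there are random $\gamma\in\mathbf R$ and $v\in\mathbf R^T$ such that*
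$$z_j^{(t)}=\gamma x_j^*+\langle v,\Xi_j\rangle\qquad\text{for all } j \text{ with } t_j\ge t. \tag{4.1}$$

**Proof.** Put $G=\sqrt M A$ and $r_t=y-Ax^{(t-1)}$, and define
$$V_t=\mathrm{span}\{x^*,x^{(1)},\dots,x^{(t-1)}\},\qquad U_t=\mathrm{span}\{r_1,\dots,r_{t-1}\}.$$
Let $\eta_1,\dots,\eta_T$ be independent standard Gaussian vectors in $\mathbf R^N$, independent of $G$. Let $\mathcal F_t$ be generated by $Gx^*$ and by $G^Tr_s$, $Gx^{(s)}$, $\eta_s$ for $s<t$. Then $r_t$, $U_t$ and $V_t$ are $\mathcal F_t$-measurable.

Reveal the products in the order $Gx^*,G^Tr_1,Gx^{(1)},G^Tr_2,\dots$. Each one reveals the projection of the standard Gaussian vector $G\in\mathbf R^{MN}$ onto a subspace determined by the earlier products. Projections of a standard Gaussian vector onto orthogonal subspaces are independent. By induction, the projection of $G$ onto the orthogonal complement of everything revealed is conditionally standard Gaussian on that complement. In other words, given $\mathcal F_t$, the matrix $\Pi_{U_t}^\perp G\,\Pi_{V_t}^\perp$ has the law of $\Pi_{U_t}^\perp\tilde G\,\Pi_{V_t}^\perp$, where $\tilde G$ is an independent copy of $G$.

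If $r_t\notin U_t$, set
$$w_t=\frac{\Pi_{U_t}^\perp r_t}{\|\Pi_{U_t}^\perp r_t\|_2},\qquad \xi_t=\Pi_{V_t}^\perp G^Tw_t+\Pi_{V_t}\eta_t. \tag{4.2}$$
Otherwise set $w_t=0$ and $\xi_t=\eta_t$. In both cases $\xi_t$ is standard Gaussian given $\mathcal F_t$, and it is $\mathcal F_{t+1}$-measurable. Hence $\xi_1,\dots,\xi_T$ are independent. We take them as the columns of the required matrix.

The vector $r_t$ is a linear combination of the nonzero $w_s$ with $s\le t$, and $G^Tw_s-\xi_s\in V_t$ for each such $s$. Thus $A^Tr_t$ is a linear combination of $\xi_1,\dots,\xi_t$ plus a vector in $V_t$. On the set $\{j:t_j\ge t\}$, all earlier iterates vanish. On this set, therefore, $z^{(t)}=A^Tr_t$, and every vector in $V_t$ is a multiple of $x^*$. This proves (4.1). ∎

In the Gaussian arguments, write $L=\sqrt{2\ln N}$. For a standard Gaussian variable $\xi$ and fixed $0<s<s'\le\infty$,
$$\Pr(sL<\xi<s'L)=N^{-s^2+o(1)}. \tag{4.3}$$

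**Lemma 3.** *In the setting of Theorem 3, fix $\sqrt a<p<q<\sqrt{1-b}$ and let $T=o(\ln N)$. With probability tending to one:*

*(i) $\|\Xi_j\|_2\le pL$ for every $j\in I^*$;*

*(ii) for every $v\in\mathbf R^T$, more than $kT$ indices $j\notin I^*$ satisfy $\langle v,\Xi_j\rangle\ge qL\|v\|_2$.*

**Proof.** Gaussian concentration gives $\Pr(\|\Xi_j\|_2>\sqrt T+u)\le e^{-u^2/2}$, and $\sqrt T=o(L)$. A union bound over $I^*$ proves (i). In the same way, $\max_{j\le N}\|\Xi_j\|_2\le2L$ with probability tending to one.

Choose $\delta>0$ with $q'=q+2\delta<\sqrt{1-b}$. The unit sphere of $\mathbf R^T$ has a $\delta$-net of size at most $(3/\delta)^T=N^{o(1)}$. For a net point $v$, the number of $j\notin I^*$ with $\langle v,\Xi_j\rangle\ge q'L$ is binomial. By (4.3), its mean is $N^{1-q'^2+o(1)}$, which exceeds $2kT$ for large $N$.

By Chebyshev's inequality, this number is less than half its mean with probability at most $N^{-(1-q'^2)+o(1)}$. A union bound covers the whole net. Passing from a net point to an arbitrary unit vector changes each inner product by at most $2\delta L$, which proves (ii). ∎

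**Proof of Proposition 1.** Put $\eta=\mu\|d^{(t-1)}\|_1$. By (2.4), $\|z^{(t)}-x^*\|_\infty\le\eta$. Only indices in $I^*$ can have $|z_j^{(t)}|>\eta$, so $\tau^{(t)}\le\eta$. Hence $|x_i^*|>2\eta$ implies $i\in I^{(t)}$.

By (2.3), $|d_j^{(t)}|\le2\eta$ on $I^*$. Outside $I^*$, at most $k$ components of $d^{(t)}$ are nonzero, and each has magnitude at most $\eta$. Thus
$$\|d^{(t)}\|_1\le3k\mu\,\|d^{(t-1)}\|_1.$$
Since $\|d^{(0)}\|_1=X$, the first two assertions follow. For (3.1), take $t=t_i-1$. ∎

**Proof of Proposition 2.** Assume $x^*\ge0$. Put $S=I^*\setminus\{i,j\}$ and $Y=\|x_S^*\|_1$. Then
$$2\mu Y\ge2\mu X-4\mu x_i^*>x_i^*,$$
so $\theta=x_i^*/(2Y)<\mu$. Add a set $D$ of $k+1$ new indices, with arbitrary weights $\theta_g\in(\theta,\mu]$. For $l\in S$ and $g\in D$, set
$$W_{il}=\theta,\qquad W_{jl}=-\mu,\qquad W_{gl}=-\theta_g.$$
Extend by symmetry, and set all other entries to zero. Row sums are at most $2k\mu<1$, so Lemma 1 applies.

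Since $z^{(1)}=x^*-Wx^*$,
$$z_i^{(1)}=\theta Y,\qquad z_g^{(1)}=\theta_gY,\qquad z_j^{(1)}=x_j^*+\mu Y.$$
At least $k+1$ components exceed $\theta Y$ in magnitude, and at most $k^*$ exceed $\mu Y$. Hence $|z_i^{(1)}|<\tau^{(1)}<|z_j^{(1)}|$. ∎

**Proof of Theorem 1.** The idea is to create two error modes that decay at different rates. The faster mode sets the threshold. The slower mode lifts each small coefficient above the threshold at the prescribed time.

*Step 1: the two modes.* Let $P$ be the set of small indices. By (3.2), every index with $n_i\ge2$ is small. Proposition 1 thus gives (3.3) for the large indices, whatever $\mu$-incoherent matrix we choose. Also,
$$\|x_P^*\|_1\le k\mu X\le X/3.$$

Put $h=\lfloor(k-|P|)/2\rfloor\ge3$ and $m=2h$. List $\{1,\dots,k\}\setminus P$ in order of nonincreasing $|x_j^*|$. Let $C_+$ consist of the first $h$ indices and $C_-$ of the next $h$. At most one index is left over. On $C=C_+\cup C_-$, define the orthogonal vectors
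$$u=\mathbf 1_{C_+}+\mathbf 1_{C_-},\qquad v=\mathbf 1_{C_+}-\mathbf 1_{C_-},$$
and set
$$\sigma_t=\langle u,d_C^{(t)}\rangle,\qquad \omega_t=\langle v,d_C^{(t)}\rangle.$$

Choose signs so that $x^*>0$ on $P$ and $d^{(0)}=-x^*\ge0$ on $C_+$. On $C_-$, let the signs of $d^{(0)}$ alternate along the list, starting with $+$. Let $s$ and $s'$ be the sums of $d^{(0)}$ over $C_+$ and $C_-$. Then
$$s\ge\frac h{2h+1}\cdot\frac{2X}3\ge\frac{2X}7,\qquad 0\le s'\le\max_{j\in C_-}|x_j^*|\le\frac s3.$$
Since $\sigma_0=s+s'$ and $\omega_0=s-s'$, we obtain
$$X/6\le\omega_0\le\sigma_0. \tag{4.4}$$

*Step 2: the matrix.* Set
$$\lambda=\frac{(m-2)\mu}9,\qquad \epsilon=\frac1{10T},\qquad \beta=\frac{\epsilon\lambda}{3k},\qquad \alpha_i=3\beta\,8^{1-n_i}\,\frac{\omega_0}{\sigma_0}\quad(i\in P).$$
As $m-2\ge k/2-3\ge k/4$, we have $k\mu/36\le\lambda<1$. Also $\alpha_i\le3\beta\le\mu$.

Let $D=\{k+1,\dots,2k+1\}$, and choose any weights $\beta_g\in[\beta,2\beta]$ for $g\in D$. They may be distinct, so the construction does not rely on ties. Define a symmetric matrix of order $2k+1$ by
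$$W_{CC}=\frac{8\lambda+\mu}m\,uu^T+\frac{\lambda+\mu}m\,vv^T-\mu\,\mathrm{Id},$$
$$W_{iC}=\alpha_iu^T\quad(i\in P),\qquad W_{gC}=\beta_gv^T\quad(g\in D),$$
with all entries not determined by symmetry equal to zero.

The two fractions are positive and sum to $\mu$. Hence $W$ has zero diagonal and entries of magnitude at most $\mu$. Its absolute row sums are at most $2k\mu<1$, so Lemma 1 applies. Moreover,
$$W_{CC}u=8\lambda u,\qquad W_{CC}v=\lambda v.$$

By (2.4),
$$z_i^{(t+1)}=x_i^*+\alpha_i\sigma_t\quad(i\in P),\qquad z_g^{(t+1)}=\beta_g\omega_t\quad(g\in D). \tag{4.5}$$
There are $k+1$ indices in $D$, and at most $k$ other components of $z^{(t+1)}$ are nonzero. Therefore
$$\beta|\omega_t|\le\tau^{(t+1)}\le2\beta|\omega_t|. \tag{4.6}$$

*Step 3: the decay rates.* We claim that, for all $t\ge0$,
$$|\sigma_{t+1}-8\lambda\sigma_t|\le8\epsilon\lambda\sigma_t,\qquad |\omega_{t+1}-\lambda\omega_t|\le\epsilon\lambda\omega_t. \tag{4.7}$$
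Put $\pi_t=\sum_{i\in P}\alpha_id_i^{(t)}$ and $\phi_t=\sum_{g\in D}\beta_gd_g^{(t)}$. By (2.3) and (2.4),
$$d_C^{(t+1)}=W_{CC}d_C^{(t)}+\pi_tu+\phi_tv+e,\qquad \|e\|_\infty\le\tau^{(t+1)}.$$
Taking inner products with $u$ and $v$, and using (4.6) and $m\le k$, gives
$$|\sigma_{t+1}-8\lambda\sigma_t|\le k(|\pi_t|+2\beta|\omega_t|),\qquad |\omega_{t+1}-\lambda\omega_t|\le k(|\phi_t|+2\beta|\omega_t|). \tag{4.8}$$

Suppose that (4.7) holds at all times before $t$. Together with (4.4), this gives $0<\omega_l\le\sigma_l$ for $l\le t$. We verify that
$$|\pi_t|\le6\beta\sigma_t,\qquad |\phi_t|\le\beta\omega_t. \tag{4.9}$$
For $t=0$, we have $\phi_0=0$ and $|\pi_0|\le3\beta\|x_P^*\|_1\le\beta X\le6\beta\sigma_0$.

For $t\ge1$, relations (2.3), (4.5) and (4.6) give $|d_i^{(t)}|\le5\beta\sigma_{t-1}$ on $P$ and $|d_g^{(t)}|\le2\beta\omega_{t-1}$ on $D$. At most $k$ of the latter components are nonzero. Since $k\beta\le\lambda/30$,
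$$|\pi_t|\le\tfrac{15}2k\beta^2\sigma_{t-1}\le\tfrac14\beta\lambda\sigma_{t-1}\le\beta\sigma_t,\qquad |\phi_t|\le4k\beta^2\omega_{t-1}\le\tfrac2{15}\beta\lambda\omega_{t-1}\le\beta\omega_t.$$
This proves (4.9). The right sides of (4.8) are consequently at most $8k\beta\sigma_t$ and $3k\beta\omega_t$. As $3k\beta=\epsilon\lambda$, (4.7) follows.

*Step 4: the entry times.* By (4.7), the ratio $q_t=\sigma_t/\omega_t$ increases with $t$. Since $(1-\epsilon)^T\ge0.9$ and $(1+\epsilon)^T\le e^{0.1}$, for $t\le T$ we also have
$$\tfrac45\,8^tq_0\le q_t\le\tfrac54\,8^tq_0,\qquad \omega_t\ge0.9\,\lambda^t\omega_0.$$

Let $i\in P$. If $t\ge n_i$, then
$$z_i^{(t)}\ge\alpha_iq_{n_i-1}\omega_{t-1}\ge\tfrac{12}5\beta\omega_{t-1}>\tau^{(t)},$$
so $i\in I^{(t)}$.

If $1\le t<n_i$, then $\alpha_i\sigma_{t-1}\le\frac{15}{32}\beta\omega_{t-1}$. Furthermore, (4.4) and (3.2) give
$$\tfrac12\beta\omega_{t-1}\ge\frac12\cdot\frac\lambda{30kT}\cdot0.9\,\lambda^{n_i-2}\cdot\frac X6=\frac{X\lambda^{n_i-1}}{400kT}\ge x_i^*.$$
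Hence $0<z_i^{(t)}<\beta\omega_{t-1}\le\tau^{(t)}$, so $i\notin I^{(t)}$. ∎

**Proof of Theorem 2.** The idea is that one false index at a time carries almost all of the error, and its column of $W$ selects the next support.

Extend each $S_t$ to a set $J_t$ of $k$ indices by adding indices outside $I^*$, using different ones for different $t$. Let $n=|I^*\cup J_1\cup\dots\cup J_T|$. Put $g_0=1$, and choose $g_t\in J_t\setminus I^*$ for $1\le t<T$. Define
$$w_{T-1}=\min\{\mu,1/n\},\qquad w_t=\frac{w_{t+1}^2}{400k}\quad(0\le t<T-1),\qquad \varepsilon=\frac{w_0^T}{8k}.$$
For $0\le t<T$ and $j\in J_{t+1}\setminus\{1\}$, set
$$W_{j,g_t}=W_{g_t,j}=\begin{cases}w_{t+1}/8,&t+1<T\text{ and }j=g_{t+1},\\ w_t,&\text{otherwise.}\end{cases}$$
All other entries are zero. No entry is assigned twice, the diagonal is zero, and every entry is at most $\min\{\mu,1/n\}$. So Lemma 1 applies.

Column $g_t$ has entries at least $w_t$ on $J_{t+1}\setminus\{1\}$. Outside this set it vanishes, except for the entry $w_t/8$ in row $g_{t-1}$ when $t\ge1$.

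Write $s_t=|d_{g_t}^{(t)}|$. We prove by induction, for $0\le t<T$, that
$$w_0^t|x_1^*|\le s_t\le|x_1^*|,\qquad \sum_{j\ne g_t}|d_j^{(t)}|\le\frac{w_ts_t}8, \tag{4.10}$$
and that (4.10) implies $I^{(t+1)}=J_{t+1}$. For $t=0$, (4.10) follows from the choice of $\varepsilon$.

Assume (4.10), and put $\delta=w_ts_t/8$. Then $|x_1^*|\ge8\delta$, and $|x_j^*|\le\delta$ for $j\ne1$. By (2.4),
$$\big|z_j^{(t+1)}-x_j^*-W_{j,g_t}d_{g_t}^{(t)}\big|\le\delta\qquad\text{for every }j. \tag{4.11}$$
The description of column $g_t$ now gives $|z_j^{(t+1)}|\ge6\delta$ on $J_{t+1}$, including $j=1$, and $|z_j^{(t+1)}|\le3\delta$ elsewhere. Since $|J_{t+1}|=k$, we conclude that $I^{(t+1)}=J_{t+1}$ and $\tau^{(t+1)}\le3\delta$.

Suppose that $t+1<T$. By (2.3) and (4.11),
$$\Big|s_{t+1}-\frac{w_{t+1}s_t}8\Big|\le4\delta\le\frac{w_{t+1}s_t}{16}.$$
Thus $w_0s_t\le w_{t+1}s_t/16\le s_{t+1}\le s_t$. For $j\ne g_{t+1}$, the same relations give $|d_j^{(t+1)}|\le8\delta+\delta+3\delta$. At most $2k$ of these components are nonzero, so
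$$\sum_{j\ne g_{t+1}}|d_j^{(t+1)}|\le3kw_ts_t\le\frac{w_{t+1}^2s_t}{128}\le\frac{w_{t+1}s_{t+1}}8.$$
This completes the induction. ∎

**Proof of Theorem 3.** (i) Choose $\sqrt a<p<q<\sqrt{1-b}$ with $(q+p)/(q-p)<R$, and work on the event of Lemma 3. Suppose that $i,j\in I^*$ satisfy $t_j=t\le T$ and $t_i>t$. Take $\gamma$ and $v$ from (4.1).

At most $k(T-1)$ indices have entered before time $t$. By Lemma 3(ii), at least $k+1$ of the remaining indices $l\notin I^*$ satisfy $z_l^{(t)}\ge qL\|v\|_2$. Hence $\tau^{(t)}\ge qL\|v\|_2$. By Lemma 3(i), the term $\langle v,\Xi_l\rangle$ has magnitude at most $(p/q)\tau^{(t)}$ for $l=i,j$.

Since $|z_i^{(t)}|\le\tau^{(t)}<|z_j^{(t)}|$, it follows that
$$|\gamma x_i^*|\le(1+p/q)\tau^{(t)},\qquad |\gamma x_j^*|>(1-p/q)\tau^{(t)}.$$
The second inequality forces $\gamma\ne0$. Thus $|x_i^*|/|x_j^*|<(q+p)/(q-p)<R$, which proves the first assertion.

Now let $M\ge k^2N^\kappa$. By Bernstein's inequality and a union bound, with probability tending to one all entries of $W$, including the diagonal, have magnitude at most $\mu=O(\sqrt{\ln N/M})$. For large $N$, this gives $3k\mu\le N^{-\kappa/3}$. Since $X\le k|x_1^*|$, Proposition 1 yields
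$$\max_{i\in I^*}t_i\le1+\frac{3\ln Dr}{\kappa\ln N}=o(\ln N).$$
The first assertion then covers all entry times.

(ii) Here $a>0$, because $1<R<R^*$. Put $q=\sqrt{1-b}$. By the definition of $R^*$, we can choose constants with
$$\max\{0,q-\sqrt a\}<\beta<q<\alpha<q+\sqrt a,\qquad \alpha/\beta>R.$$
Give $\lfloor k^*/2\rfloor$ of the indices $2,\dots,k^*$ the value $\alpha L$, and give the others the value $\beta L$. Choose $x_1^*>0$ so that $\|x^*\|_2^2=M$. For large $N$ this is possible, $x_1^*$ is the largest coefficient, and $Dr\le\sqrt M$.

The vector $y$ is standard Gaussian in $\mathbf R^M$. By (4.2), with $\xi=\xi_1$,
$$z^{(1)}=\frac{\|y\|_2}{\sqrt M}\,(\gamma x^*+\xi),\qquad \gamma=\frac{\|y\|_2}{\sqrt M}-\frac{\langle\xi,x^*\rangle}M,$$
and $\gamma\to1$ in probability. A positive factor does not affect $I^{(1)}$, so we work with $\tilde z=(\gamma x^*+\xi)/L$ and $\tilde\tau=|\tilde z|_{[k+1]}$. Fix $0<\delta<q/4$ such that
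$$\max\{\alpha-q,\ q-\beta\}+3\delta<\sqrt a.$$
Each statement below holds with probability tending to one, by (4.3) and the inequalities of Markov and Chebyshev.

More than $k$ indices outside $I^*$ have $|\tilde z_l|>q-\delta$, and only $o(k)$ of them have $|\tilde z_l|>q+\delta$. An index of value $\beta L$ with $|\tilde z_l|>q+\delta$ must have $|\xi_l|>\delta L$, so there are only $o(k)$ such indices. There are at most $k/2+1$ other true indices. Therefore
$$q-\delta\le\tilde\tau\le q+\delta.$$

Both groups of equal coefficients have size $N^{a+o(1)}$. Thus some index $j$ of value $\beta L$ has $\xi_j/L>q-\beta+2\delta$, and some index $i$ of value $\alpha L$ has
$$q-\alpha-3\delta<\xi_i/L<q-\alpha-2\delta.$$
As $\gamma\to1$, these satisfy $\tilde z_j>q+\delta$ and $0<\tilde z_i<q-\delta$. Hence $t_j=1<t_i$, while $x_i^*/x_j^*>R$. ∎

## 5. Related Work

We first compare our results with earlier analyses of thresholding algorithms, and then with work on the order of selection in other methods.

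**(i) On the analysis of thresholding algorithms.** The induction over coefficients of decreasing magnitude used in [1] goes back to Maleki [3]. Bouchot, Foucart and Hitczenko [9] use a related induction for hard thresholding pursuit under a restricted isometry condition. Such arguments show that the $r$ largest coefficients are present after a certain number of iterations. They do not prevent a smaller coefficient from arriving earlier.

The global linear rate of Wang et al. [5], and the $O(\ln Dr)$ iteration bound of Huang et al. [10] for a least squares variant, are likewise upper bounds. Proposition 1 belongs to this line of work, and we claim no novelty for it. Theorems 1 and 2 supply converses for the whole class of algorithms in [1].

**(ii) On the order of selection in other methods.** The first AIT iteration is marginal screening [6]. The power-law parametrization and the Gaussian tail calculation in Theorem 3(ii) are familiar from the analysis of marginal regression by Genovese, Jin, Wasserman and Yao [11]. Theorem 3(i) shows that, within its range, later iterations produce no larger inversions than the first iteration can. The conditioning technique behind it is due to [7, 8]. Because we apply it only to coordinates that have not yet entered, we need neither a state evolution nor continuity of the thresholding function.

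Su, Bogdan and Candès [12] and Su [13] showed that false variables can enter early along the Lasso path and in other sequential procedures. They compare false variables with true ones, whereas we compare true variables with each other. Theorem 2 is similar in spirit to the result of Greenbaum, Pták and Strakoš [14] that GMRES can follow any nonincreasing convergence curve. Widely separated scales were also used by Mairal and Yu [15] to construct complicated Lasso paths.

## 6. Conclusion

A coherence condition gives each coefficient a deadline for entering the support of an AIT algorithm, but it does not order the entries. When $k\ge\max\{2k^*,12\}$ and $k\mu\le1/3$, the entry times can be prescribed under conditions close to the necessary ones. With a sufficiently dominant largest coefficient and one free place, so can any finite pattern of entries and exits of the other true indices. For unnormalized Gaussian matrices, the first $o(\ln N)$ iterations respect the order up to the ratio $R^*$, which is optimal when $M\gg k^*\ln N$.

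We have not determined the best constants in (3.2), whether its factor $T$ is needed, or whether Theorem 1 holds with more than $k/2$ small indices. We have also not extended Theorem 3 to exactly normalized columns or to longer runs.
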